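# Almost symmetric Jacobians. The norm of the curl governs acceleration, even at logarithmic rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Nesterov's acceleration is a theorem about gradients, that is, about vector fields whose Jacobian is a Hessian. We measure what is lost when this holds only approximately. Let the symmetric part of the Jacobian lie between $\mu I$ and $LI$. Let its antisymmetric part, the curl, have norm at most $\delta\le L$ and rank at most $r$ at every point. The dimension is unrestricted, and $\kappa=L/\mu$ exceeds an absolute constant.

We prove that for every $\varepsilon\in(0,\frac12)$ there is $c>0$ such that every deterministic method needs
$$c\sqrt\kappa\,\min\{2^{cr},\ (1+\delta/\mu)^{1/2-\varepsilon}\}$$
evaluations of the field to halve the distance to its zero. Conversely, $O(\sqrt{\kappa(1+\delta/\mu)}\ln\kappa)$ evaluations always suffice. For affine fields $O((r+1)\sqrt\kappa\ln\kappa)$ suffice, so the rank costs at most linearly there, while for nonlinear fields its cost grows exponentially until it saturates. In particular, a curl of norm $L$ and rank $O_\varepsilon(\ln\kappa)$ forces $\Omega_\varepsilon(\kappa^{1-\varepsilon})$ queries. This last bound also holds for randomized methods with access to Jacobians.

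## 1. Introduction

We study the equation
$$F(x)=0,\qquad F:\mathbb R^d\to\mathbb R^d, \tag{1}$$
with a strongly monotone Lipschitz field $F$ of condition number $\kappa$. If $F$ is a gradient, the error can be halved with about $\sqrt\kappa$ evaluations (Nemirovski and Yudin (1983); Nesterov (2018)). For a general field the extragradient method of Korpelevich (1976) takes about $\kappa$ evaluations, and this is optimal (Zhang et al. (2022)).

Beliakov (2022) proposed to forget the objective and to state the problem through its matrix of second derivatives. Two conditions then remain: bounds on this matrix, and the requirement that it be a Hessian, so that integrals over closed paths vanish. He left the consequences of the second condition for future work. It is the only thing that separates $\sqrt\kappa$ from $\kappa$, so we ask how much of it acceleration needs.

The condition can fail slightly in two natural ways. The curl may have small norm, as in games with weak interaction. It may also have small rank, as for a Lagrangian with few constraints.

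For linear problems both cases have been studied. Azizian et al. (2020) obtain rates from the location of the complex spectrum, and Krylov methods tolerate an antisymmetric part of low rank (Beckermann and Reichel (2008)). For nonlinear fields the closest work is Lee et al. (2026). They write $F$ as a gradient plus a monotone $\delta$-Lipschitz remainder. Given separate oracles for the two parts, they reach complexity $O((\sqrt\kappa+\delta/\mu)\ln(1/\eta))$ for accuracy $\eta$.

We work with an oracle for $F$ alone and prove the following.

* A curl of norm $\delta$ multiplies the complexity by $\sqrt{1+\delta/\mu}$, up to a logarithm and an arbitrarily small change of the exponent (Theorems 3.3 and 5.6).
* The same is true if the curl has logarithmic rank, or if its norm is measured in any Schatten class (Corollary 5.7). For affine fields, logarithmic rank costs only logarithmic factors (Theorem 4.2).
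* For $\delta=L$ the lower bound survives randomization and access to Jacobians (Theorem 5.4).

The lower bounds are the main contribution. By Theorem 4.2 they cannot come from affine instances, which is how the bound $\Omega(\kappa)$ was known. Our hard fields also have the decomposition of Lee et al. (2026), so their separate oracles cannot be dispensed with.

The upper bounds use known tools. The first places Nesterov's method inside the proximal point method of Rockafellar (1976), as Lin et al. (2020) and Wang and Li (2020) do for saddle problems. The second uses the singular value estimate of Moret (1997). For the lower bounds we borrow three standard devices: the smoothed maximum (Guzmán and Nemirovski (2015)), chains hidden by a rotation (Woodworth and Srebro (2016); Carmon et al. (2020)), and a radial term that masks distant queries (Diakonikolas and Guzmán (2020)).

## 2. Problem setup and assumptions

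Let $F$ be continuously differentiable. Write $F'(x)=S(x)+A(x)$ with $S$ symmetric and $A$ antisymmetric. We call $A$ the *curl*. It vanishes identically exactly when $F$ is a gradient.

**Assumption 1.** $\mu I\preceq S(x)\preceq LI$ for all $x$, where $\mu>0$.

**Assumption 2.** $\|A(x)\|\le\delta$ for all $x$, where $0\le\delta\le L$.

**Assumption 3.** $\operatorname{rank}A(x)\le r$ for all $x$. The range of $A(x)$ may depend on $x$.

Denote by $\mathcal V(\mu,L,\delta,r)$ the class of such fields in all finite dimensions, and put $\kappa=L/\mu$. Each of these fields has a unique zero $x^*$.

A method starts at $x_0$, queries $F$ at arbitrary points and returns $\hat x$. It *succeeds* if $\|\hat x-x^*\|\le\frac12\|x_0-x^*\|$. An oracle is *local* if it gives the same answer at $x$ for any two fields that coincide near $x$. An oracle returning $F(x)$ and $F'(x)$ is an example.

Throughout, $C$ denotes absolute constants that may change from line to line.

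## 3. Nesterov's method and its proximal modification

Put $\theta=\sqrt{\mu/L}$ and start from $x=z=x_0$. One step of Nesterov's method is
$$y=\frac{x+\theta z}{1+\theta},\qquad x^+=y-\frac{F(y)}L,\qquad z^+=(1-\theta)z+\theta\Big(y-\frac{F(y)}\mu\Big). \tag{2}$$
In the next two lemmas we take $x^*=0$. As a substitute for the objective we use $\phi(x)=\int_0^1\langle F(sx),x\rangle\,ds$.

**Lemma 3.1.** *For all $y,v$, with $g=F(y)$,*
$$\tfrac\mu2\|y\|^2\le\phi(y)\le\tfrac L2\|y\|^2,\qquad \phi(y)\le\langle g,y\rangle-\tfrac\mu2\|y\|^2,$$
$$-\delta\|y\|\|v\|\le\phi(y+v)-\phi(y)-\langle g,v\rangle\le\tfrac L2\|v\|^2+\delta\|y\|\|v\|.$$

*Proof.* The first line follows by integrating Assumption 1 along $[0,y]$. By Green's formula, the circulation of $F$ around the triangle $0,y,y+v$ is
$$\iint_{0\le t\le s\le1}2\langle A(sy+tv)y,v\rangle\,ds\,dt .$$
Its absolute value is at most $\delta\|y\|\|v\|$. So $\phi(y+v)-\phi(y)$ differs by at most this amount from $\int_0^1\langle F(y+sv),v\rangle ds$. The last integral lies between $\langle g,v\rangle$ and $\langle g,v\rangle+\frac L2\|v\|^2$. ∎

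**Lemma 3.2.** *Let $\delta\le\mu/28$ and $V=\phi(x)+\frac\mu2\|z\|^2$. Then step (2) gives $V^+\le(1-\theta/2)V$.*

*Proof.* Assume $V>0$. Let $g=F(y)$ and $e=\delta\|y\|(\|y-x\|+\|g\|/L)$. Lemma 3.1 and convexity of the squared norm give
$$\phi(x^+)\le(1-\theta)\big[\phi(x)+\langle g,y-x\rangle\big]+\theta\big[\langle g,y\rangle-\tfrac\mu2\|y\|^2\big]-\frac{\|g\|^2}{2L}+e,$$
$$\tfrac\mu2\|z^+\|^2\le(1-\theta)\tfrac\mu2\|z\|^2+\theta\tfrac\mu2\|y\|^2-\theta\langle g,(1-\theta)z+\theta y\rangle+\frac{\|g\|^2}{2L}.$$
Since $y-x=\theta(z-y)$, the terms linear in $g$ cancel in the sum. Hence $V^+\le(1-\theta)V+e$.

Let $R=\sqrt{2V/\mu}$ and write $\|g\|/L=G\theta R$. We have $\|x\|,\|z\|,\|y\|\le R$ and $\|y-x\|\le2\theta R$, so $e\le\theta(2+G)V/14$. By Lemma 3.1 again,
$$0\le\phi(x^+)\le\phi(x)+\|g\|\|y-x\|-\frac{\|g\|^2}{2L}+e\le\Big(1+4G-G^2+\frac{2+G}{14}\Big)V.$$
This forces $G\le5$, and therefore $e\le\theta V/2$. ∎

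**Theorem 3.3.** *Under Assumptions 1 and 2, a deterministic method succeeds after at most $C\sqrt{\kappa(1+\delta/\mu)}\,\ln(2\kappa)$ queries.*

*Proof.* If $28\delta\le\mu$, Lemma 3.2 gives $\|x_t-x^*\|^2\le(\kappa+1)(1-\theta/2)^t\|x_0-x^*\|^2$, which is enough.

Otherwise put $\lambda=28\delta$. At the current point $x$, let $p$ be the zero of $F+\lambda(\cdot-x)$. Strong monotonicity gives
$$\|p-x^*\|\le\frac\lambda{\lambda+\mu}\|x-x^*\|,\qquad\|p-x\|\le\|x-x^*\|.$$
Lemma 3.2 applies to this regularized field with constants $\lambda$ and $29L$. So $C\sqrt{L/\lambda}\ln(2\kappa)$ steps find $p$ with error at most $\frac\mu{4\lambda}\|p-x\|$. Moving to the point found multiplies the distance to $x^*$ by at most $1-\frac\mu{4\lambda}$. We repeat this $C\lambda/\mu$ times. ∎

## 4. Affine problem

In this section $F$ has a constant Jacobian $S+A$, and $x_0=0$. Step (2) is then an affine map $w\mapsto Qw+w_0$ of $w=(x,z)$, with fixed point $(x^*,x^*)$. Put $T=I-Q$. A product by $T$ costs one query, and we solve $Tw=w_0$ by GMRES (Saad and Schultz (1986)).

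The following estimate is a form of the one in Moret (1997). We write $\sigma_j$ for singular values in decreasing order.

**Lemma 4.1.** *Let $T$ be invertible, $a\in\mathbb R$ and $W=aT^{-1}-I$. In any Euclidean norm, either the distance from $w_0$ to $\operatorname{span}(Tw_0,\dots,T^nw_0)$ is zero, or it is at most $\|w_0\|\prod_{j\le n}\sigma_j(W)$.*

*Proof.* If $w_0,\dots,T^nw_0$ are linearly dependent, the distance is zero because $T$ is invertible. Otherwise, the families $(w_0,\,T^{i+1}w_0)_{0\le i<n}$ and $(w_0,\,(aI-T)T^iw_0)_{0\le i<n}$ span parallelepipeds of equal volume. Compute each volume as base times height, with $w_0$ as the last edge. The operator $W$ maps the first base onto the second, so it multiplies the base volume by at most $\prod_{j\le n}\sigma_j(W)$. The second height is at most $\|w_0\|$. ∎

**Theorem 4.2.** *On affine fields in $\mathcal V(\mu,L,L,r)$, a deterministic method succeeds after at most $C(r+1)\sqrt\kappa\ln(2\kappa)$ queries.*

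*Proof.* We first bound $T$ and its inverse. Let $Tw=(v_1,v_2)$ and $g=(S+A)y$. Then
$$-\theta(z-y)+g/L=v_1,\qquad\theta(z-y)+\theta g/\mu=v_2.$$
The sum of these equations determines $g$, and $\|y\|\le\|g\|/\mu$. Hence $\|T^{-1}\|\le C\sqrt\kappa$. Directly from (2), $\|T\|\le C\sqrt\kappa$.

Now use the norm $|w|^2=\frac12\langle Sx,x\rangle+\frac\mu2\|z\|^2$. After rescaling, it is within a factor $\sqrt\kappa$ of the standard one. Let $Q_0$ be the iteration matrix for $A=0$. By Lemma 3.2, $|Q_0|\le\gamma:=\sqrt{1-\theta/2}$. Put
$$W=(1-\gamma^2)T^{-1}-I,\qquad W_0=(Q_0-\gamma^2I)(I-Q_0)^{-1}.$$
The identity
$$|(Q_0-\gamma^2I)v|^2-\gamma^2|(I-Q_0)v|^2=(1-\gamma^2)\big(|Q_0v|^2-\gamma^2|v|^2\big)$$
shows that $|W_0|\le\gamma$. The matrix $Q-Q_0$ has rank at most $r$, and so does $W-W_0$. Thus $\sigma_{r+1}(W)\le\gamma$, while $\sigma_1(W)\le C\kappa$.

By Lemma 4.1, $n$ steps of GMRES in the standard norm leave an error of at most $(C\kappa)^{r+2}\gamma^n\|x^*\|$. The claim follows. ∎

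## 5. Nonlinear case

We first describe the idea. The classical hard function is a smoothed maximum of $k$ coordinates, and its gradient is a probability vector $p$. To make a query reveal only one new coordinate, each coordinate is offset from the previous one by a constant. The offsets add up to $k$, and this limits the construction to $k^2\approx\kappa$.

An antisymmetric term in the equation for $p$ can do the work of the offsets without accumulating, but it has full rank. However, it is needed only near the right end of the support of $p$. We split it along a tree and switch off every piece that has substantial mass to its right. Only logarithmically many pieces stay on. The difficulty is to switch without losing monotonicity.

### 5.1. Gates on a dyadic tree

Fix integers $q\ge1$ and $h\ge0$. Put $B=2^q$, and let $k\ge B^h$ be a power of two. Let $\Delta$ be the probability simplex in $\mathbb R^k$. For $w\in\mathbb R^k$ and $D\subset\{1,\dots,k\}$, write $w(D)=\sum_{i\in D}w_i$.

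A dyadic interval $D$ of length $2^g$ has *level* $l(D)=\min\{\lfloor g/q\rfloor,h\}$. A *node* is a dyadic interval of length $B^l$ with $0\le l\le h$. For a number $M\ge8$, to be fixed below, put
$$\mathcal E(w)=\sum_{D\text{ dyadic}}M^{l(D)}w(D)^2\ \ge\ \|w\|^2,\qquad \tau=(M/B)^h,\qquad\rho=\frac1{8qB^h}.$$
Note that $\rho\le\tau/8$ and $\tau k\ge M^h\ge1$.

For a node $I$, let $\mathcal R(I)$ consist of the right siblings of $I$ and of its ancestors in the binary tree. These intervals partition everything to the right of $I$, and their levels are at least $l(I)$.

Fix a smooth nonincreasing function $\zeta$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. For $p(I)>0$ define
$$a_{I,D}=\frac{2^{1+l(D)-l(I)}p(D)}{p(I)},\qquad s_I=\Big(\frac\rho{p(I)}\Big)^4+\sum_{D\in\mathcal R(I)}a_{I,D}^4,\qquad\chi_I(p)=\zeta(s_I).$$
For $p(I)\le0$ put $\chi_I(p)=0$. The *gate* $\chi_I$ is smooth on $\mathbb R^k$.

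Call $I$ *active* at $p\in\Delta$ if $p(I)>0$ and $s_I\le1$. The gate of an inactive node vanishes near $p$. If there is no mass to the right of $I$ and $p(I)\ge2\rho$, then $\chi_I(p)=1$.

**Lemma 5.1.** *Let $p\in\Delta$.*

1. *If $h\ge1$, at most $8qh$ nodes are active.*
2. *There is an absolute constant $C_1\ge1$ such that for all $w$,*
$$\sum_{I\text{ node}}M^{l(I)}\big(p(I)\,\chi_I'(p)w\big)^2\le C_1\mathcal E(w).$$

*Proof.* 1. Let $I_1,\dots,I_n$ be the active nodes that are minimal under inclusion, listed from left to right. Put $m_i=2^{l(I_i)}p(I_i)\in[\rho,2^h]$.

Let $D\in\mathcal R(I_i)$ contain $I_{i+1}$, and put $n_i=1+l(D)-l(I_{i+1})$. The inequality $a_{I_i,D}\le1$ gives $m_i\ge2^{n_i}m_{i+1}$. Hence $\sum_i n_i\le\log_2(2^h/\rho)$.

A node that contains $I_{i+1}$ but not $I_i$ lies in $D$, so there are at most $n_i$ such nodes. At most $h+1$ nodes contain $I_1$. Every active node contains some $I_i$. The total is therefore at most $h+1+\log_2(2^h/\rho)\le8qh$.

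2. Only active nodes contribute. For such a node,
$$p(I)\,s_I'w=-4s_Iw(I)+4\sum_{D\in\mathcal R(I)}a_{I,D}^3\,2^{1+l(D)-l(I)}w(D).$$
Since $\sum_Da_{I,D}^4\le s_I\le1$, the Cauchy–Schwarz inequality gives
$$\big(p(I)\chi_I'w\big)^2\le Cw(I)^2+C\sum_{D\in\mathcal R(I)}a_{I,D}^2\,4^{l(D)-l(I)}w(D)^2.$$

Along the active nodes of one level, from left to right, the masses at least halve. So for a fixed $D$, the numbers $a_{I,D}\le1$ over the active nodes of one level have squares summing to at most $4/3$. Multiply the last display by $M^{l(I)}$ and sum over $I$. The result is at most
$$C\mathcal E(w)+C\sum_DM^{l(D)}w(D)^2\sum_{j\ge0}(4/M)^j\le C_1\mathcal E(w).\qquad∎$$

From now on $M=16C_1q^3$. What matters is that $M$ is much smaller than $B=2^q$ for large $q$.

### 5.2. A monotone replacement for the maximum

For a node $I$ with $l(I)\ge1$, let $\mathcal D_I$ be the set of dyadic intervals $D\subset I$ of level $l(I)-1$. They form $q$ successive partitions of $I$. Write $I_{<D}$ and $I_{>D}$ for the parts of $I$ to the left and to the right of $D$, and define
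$$Z_Iw=\sum_{D\in\mathcal D_I}\big(w(I_{<D})-w(I_{>D})\big)\mathbf 1_D.$$
The matrix $Z_I$ is antisymmetric and has rank at most $B$. Put
$$b(p)=\sum_{D\text{ dyadic}}M^{l(D)}p(D)\mathbf 1_D+2\sum_{I:\ l(I)\ge1}M^{l(I)-1}\chi_I(p)Z_Ip+b^0,$$
where the offsets are
$$b^0_j=2\tau j+2M^h\,\#\{D:\ l(D)=h,\ D\text{ lies to the left of }j\}.$$

**Lemma 5.2.** *Let $p\in\Delta$.*

1. *$\langle b'(p)w,w\rangle\ge\frac12\mathcal E(w)$ for all $w$.*
2. *The antisymmetric part of $b'(p)$ has rank at most $16qBh$.*
3. *$\|b(p)\|_\infty\le8\tau k$.*
4. *If $p_j=0$ for all $j>t$, then $b_j(p)-b_t(p)\ge\tau(j-t)$ for all $j>t$.*

*Proof.* 1. Since $Z_I$ is antisymmetric,
$$\langle b'(p)w,w\rangle=\mathcal E(w)+2\sum_IM^{l(I)-1}(\chi_I'w)\langle Z_Ip,w\rangle.$$
Let $e_I=\sum_{D\in\mathcal D_I}w(D)^2$. For $D\in\mathcal D_I$, the set $I\setminus D$ is a disjoint union of at most $q$ members of $\mathcal D_I$. Hence $\|Z_Iw\|_\infty\le q^{3/2}\sqrt{e_I}$, and
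$$|\langle Z_Ip,w\rangle|=|\langle p,Z_Iw\rangle|\le q^{3/2}p(I)\sqrt{e_I}.$$
Also $\sum_IM^{l(I)-1}e_I\le\mathcal E(w)$. By Cauchy–Schwarz and Lemma 5.1, the second term in the first display is at most $2q^{3/2}\sqrt{C_1/M}\,\mathcal E(w)=\frac12\mathcal E(w)$ in absolute value.

2. The first sum in $b$ has a symmetric Jacobian. Each active node adds a matrix whose range lies in the range of $Z_I$. Apply Lemma 5.1. For $h=0$ the second sum is empty.

3. The intervals of level below $h$, together with the terms $Z_I$, contribute at most $3q\sum_{l<h}M^l\le M^h\le\tau k$ to a coordinate. At most $k/B^h$ intervals of level $h$ contain a given index, and they contribute at most $\tau k$. Finally, $0\le b_j^0\le6\tau k$.

4. Let $\mathcal C$ be the chain of dyadic intervals that contain $t$ but not $j$. Let $D^*$ be its largest member, and put
$$l=l(D^*),\qquad\Sigma=\sum_{D\in\mathcal C,\ l(D)=l}p(D)\ \ge\ p(D^*).$$
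Intervals that contain $j$ but not $t$ carry no mass. We list the remaining contributions to $(b-b^0)_j-(b-b^0)_t$.

* The members of $\mathcal C$ of level $l$ contribute $-M^l\Sigma$ through the first sum.
* The members of $\mathcal C$ of lower level, and the terms $Z_I$ with $I\in\mathcal C$, contribute at least $-3q\sum_{l'<l}M^{l'}p(D^*)\ge-M^l\Sigma$.
* If a node $I$ contains both indices, then $(Z_Ip)_j-(Z_Ip)_t=\sum_{D\in\mathcal C\cap\mathcal D_I}p(D)$. For $l=h$ there is no such node. For $l<h$ the sum equals $\Sigma$ for the node of level $l+1$ containing $t$, and it is empty for larger nodes.

Suppose $l<h$, and let $I$ be that node of level $l+1$. The total is at least $-2M^l\Sigma(1-\chi_I)$. There is no mass to the right of $I$, so either $\chi_I=1$ or $p(I)<2\rho$. In the second case $\Sigma\le2q\rho$. In both cases the total is at least $-4q\rho M^h=-\tau/2$.

Suppose $l=h$. The total is at least $-2M^h\Sigma$. Each member of $\mathcal C$ of level $h$ has mass at most $1$, and it lies to the left of $j$ but not to the left of $t$. So the second term of $b^0$ compensates the loss.

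The first term of $b^0$ adds $2\tau(j-t)$, which finishes the proof. ∎

For $u\in\mathbb R^k$, let $P(u)$ be the point $p\in\Delta$ satisfying
$$\big\langle b(p)+\tfrac\tau4\sqrt p-u,\ \tilde p-p\big\rangle\ge0\qquad\text{for all }\tilde p\in\Delta,$$
where the root is taken coordinatewise. A variational inequality with a continuous map on a compact convex set has a solution (Hartman and Stampacchia (1966)). It is unique by Lemma 5.2(1). Define $P^{(t)}(u)$ in the same way on the face $\{p\in\Delta:p_j=0\text{ for }j>t\}$. It depends only on $u_1,\dots,u_t$.

**Lemma 5.3.** *The map $P$ is continuously differentiable and invariant under shifts of $u$ along $\mathbf 1$. Moreover:*

1. *For $w=P'(u)z$ we have $\langle w,z\rangle\ge\frac12\mathcal E(w)$. In particular $\|P'(u)\|\le2$.*
2. *The curl of $P$ has rank at most $16qBh$.*
3. *If $P_i(u)>0$, then $u_i\ge\max_ju_j-17\tau k$.*
4. *If $u_j-u_t\le\frac\tau2(j-t)$ for all $j>t$, then $P(u)=P^{(t)}(u)$.*

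*Proof.* Shift invariance is clear. The variational inequality is equivalent to the existence of $\nu\in\mathbb R$ with
$$p_i=\varphi(u_i-b_i(p)-\nu),\qquad\sum_ip_i=1,\qquad\text{where }\varphi(s)=(4s_+/\tau)^2. \tag{3}$$
The function $\varphi$ is continuously differentiable. Its derivative $\varphi_i'$ at the $i$-th argument is positive exactly when $p_i>0$.

Let $Y$ be the space of vectors with zero sum that are supported where $p_i>0$, and let $\Pi$ be the orthogonal projection onto $Y$. The linearization of (3) says that $w\in Y$ and $Xw=\Pi z$, where
$$X=\Pi\big(b'(p)+\operatorname{diag}(1/\varphi_i')\big)\big|_Y .$$
The increment of $\nu$ is then determined by any coordinate in the support. By Lemma 5.2(1), $\langle Xw,w\rangle\ge\frac12\mathcal E(w)$, so $X$ is invertible. The implicit function theorem gives smoothness, the formula $P'=X^{-1}\Pi$, and claim 1.

Claim 2 follows from $X^{-1}-X^{-\top}=X^{-1}(X^\top-X)X^{-\top}$.

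By (3), $u_j-b_j-\nu\le\tau/4$ for every $j$, and this quantity is positive when $p_j>0$. Together with Lemma 5.2(3), this gives claim 3.

For claim 4, take $p=P^{(t)}(u)$ with its multiplier $\nu$. For $j>t$, Lemma 5.2(4) gives
$$u_j-b_j-\nu\le(u_t-b_t-\nu)-\tfrac\tau2(j-t)<0.$$
So $(p,\nu)$ solves the full system (3). ∎

**Choice of parameters.** Given $\varepsilon\in(0,\frac12)$, fix $q\ge3$ so large that $B/M\ge(BM)^{1-2\varepsilon}$. Then $\tau\le1$. Given $r$ and a number $\Gamma\ge1$, let $h\ge0$ be the largest integer with
$$40qBh\le r,\qquad(BM)^h\le\Gamma. \tag{4}$$
Maximality gives $(BM)^{h+1}\ge\min\{2^{r/(40qB)},\Gamma\}$. Hence, for some $c>0$ depending only on $\varepsilon$,
$$\tau^{-1/2}\ge c\min\{2^{cr},\ \Gamma^{1/2-\varepsilon}\}. \tag{5}$$

### 5.3. Lower bound for a curl of large norm

**Theorem 5.4.** *There is an absolute constant $\kappa_0$, and for each $\varepsilon\in(0,\frac12)$ there is $c>0$, with the following property. Let $\kappa\ge\kappa_0$ and $r\ge0$. Let a randomized method make at most*
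$$c\sqrt\kappa\,\min\{2^{cr},\ \kappa^{1/2-\varepsilon}\}$$
*queries to a local oracle. Then there is a field in $\mathcal V(\mu,L,L,r)$ on which it succeeds with probability at most $1/10$.*

*Proof.* Put $\mu_0=24/\kappa$, and choose $h$ by (4) with $\Gamma=1/(1700\mu_0)$. Let $k$ be the largest power of two with $\tau k^2\le\Gamma$. Then $k\ge B^h$, and $k\ge8$ if $\kappa_0$ is large. By (5), it is enough to treat $N\le k/8$ queries. Take $x_0=0$.

*The field.* For orthonormal vectors $o_2,\dots,o_k\in\mathbb R^d$ and a large $R$ independent of $d$, put
$$a_1(x)=2\sqrt{R^2+\|x\|^2}-3R,\qquad a_i(x)=\langle o_i,x\rangle\quad(i\ge2),$$
$$F(x)=\mu_0x+\sum_{i=1}^kP_i(a(x))\nabla a_i(x).$$
Its Jacobian is $\mu_0I+a'^\top P'a'+P_1\nabla^2a_1$. The last two terms together have a nonnegative symmetric part and norm at most $12$. Their curl has rank at most $r$. So $(\mu/\mu_0)F\in\mathcal V(\mu,L,L,r)$.

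*The solution.* Let $\bar x=-\frac1{\mu_0(k-1)}\sum_{i\ge2}o_i$. For large $R$ we have $a_i(\bar x)\le-\mu_0\|\bar x\|^2$ for all $i$. Also $\max_ia_i(x)\ge-\mu_0\langle\bar x,x\rangle$, because the right side is the mean of $a_2(x),\dots,a_k(x)$. Convexity of the $a_i$ and Lemma 5.3(3) give
$$0=\langle F(x^*),x^*-\bar x\rangle\ge\mu_0\langle x^*,x^*-\bar x\rangle-\mu_0\langle\bar x,x^*\rangle-17\tau k+\mu_0\|\bar x\|^2.$$
Hence $\|x^*-\bar x\|^2\le17\tau k/\mu_0\le\|\bar x\|^2/100$.

*The queries.* Draw $o_2,\dots,o_k$ uniformly at random. Consider an auxiliary run in which query $x^t$ is answered using $P^{(t+1)}$ in place of $P$. Regard the output as $x^{N+1}$.

In this run, $x^t$ depends only on the method's random bits and on $o_2,\dots,o_t$. Given these, each $o_j$ with $j>t$ is uniform on a sphere in a space of dimension at least $d-k$. So, with probability tending to $1$ as $d\to\infty$, every $t\le N+1$ satisfies
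$$\|x^t\|>4R\qquad\text{or}\qquad|\langle o_j,x^t\rangle|<\tau/4\ \text{ for all }j>t.$$

In the first case $a_1>\|x\|+R$ near $x^t$. For $R\ge17\tau k$, both $P$ and $P^{(t+1)}$ then equal the first vertex of $\Delta$. In the second case they coincide near $x^t$ by Lemma 5.3(4). On this event the auxiliary run is therefore the true run.

On the same event, $\|\hat x-\bar x\|\ge0.85\|\bar x\|$. If $\|\hat x\|>4R$, this holds for large $R$. Otherwise, along at least $6/7$ of the vectors $o_j$, the coordinate of $\hat x$ is less than one percent of that of $\bar x$ in absolute value. Thus $\|\hat x-x^*\|\ge0.75\|\bar x\|>\frac12\|x^*\|$.

Take $d$ so large that the event has probability at least $9/10$. Averaging over the vectors $o_j$ gives a fixed choice of them with the required property. ∎

### 5.4. Lower bound for a curl of small norm

To reduce the norm of the curl, we join consecutive coordinates by long chains of springs. For this to slow a method down, the nonlinear part must exert no force on a coordinate until the chain has reached it. We therefore move that force to the preceding coordinate.

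Let $h\ge1$, and write $\mathcal D(z)=\sum_{j<k}(z_{j+1}-z_j)^2$.

**Lemma 5.5.** *There are an absolute constant $K\ge1$ and a continuously differentiable map $\Phi:\mathbb R^k\to\mathbb R^k$, invariant under shifts along $\mathbf 1$ and with $\sum_j\Phi_j=1$, such that:*

1. *$\|\Phi'(u)\|\le K$ and $\langle\Phi'(u)z,z\rangle\ge-K\mathcal D(z)$ for all $z$.*
2. *The curl of $\Phi$ has rank at most $40qBh$.*
3. *If $t\ge2$ and $u_j=0$ for all $j\ge t$, then $\Phi_j(u)=0$ for all $j\ge t$.*
4. *$\langle\Phi(u),u\rangle\ge\max_ju_j-17\tau k-\max_j|u_{j+1}-u_j|$.*

*Proof.* Let $\beta(s)=s\big(1-\zeta((\rho/s)^4)\big)$ with $\beta(0)=0$. This function is smooth, vanishes for $s\ge2\rho$, and has $|\beta'|\le C$. With $p=P(u)$ and $2\le t\le k$, put
$$\psi_t(u)=\zeta\Big(\rho^{-2}\sum_{t\le j<k}(u_{j+1}-u_j)^2\Big),\qquad\pi_t=p_t\,\chi_{\{t\}}(p)+\beta(p_t)\psi_t(u),$$
$$\Phi(u)=p+\sum_{t\ge2}\pi_t\,(e_{t-1}-e_t),$$
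where $e_t$ are the coordinate vectors. Since $\chi_{\{t\}}\le\zeta((\rho/p_t)^4)$, we have $0\le\pi_t\le p_t$. With Lemma 5.3(3), this gives claim 4.

Under the hypothesis of claim 3, Lemma 5.3(4) gives $p_j=0$ for $j>t$. Then $\psi_t=1$ and $\chi_{\{t\}}=\zeta((\rho/p_t)^4)$. So $\pi_t=p_t$, and $\pi_j=0$ for $j>t$. This proves claim 3.

Suppose that $\beta(p_t)\psi_t$ has a nonzero derivative at $u$. Then $p_t>0$, because $P_t\ge0$ has zero derivative wherever it vanishes. Also $|u_{j+1}-u_j|\le\rho\le\tau/2$ for all $j\ge t$. By Lemma 5.3(4), $t$ is the last index with $p_t>0$. So there is at most one such $t$.

The term $p_t\chi_{\{t\}}$ has a nonzero derivative only when $\{t\}$ is active. The curl of $\Phi$ therefore has rank at most $16qBh+2(8qh+1)$, which proves claim 2.

Finally, let $w=P'(u)z$. We have $|\beta|\le2\rho$ and $|\psi_t'z|\le C\rho^{-1}\sqrt{\mathcal D(z)}$. With Lemma 5.1(2) and the uniqueness of $t$ above, this gives
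$$\sum_t(\pi_t'z)^2\le C\mathcal E(w)+C\mathcal D(z).$$
By Lemma 5.3(1),
$$\langle\Phi'z,z\rangle\ge\tfrac12\mathcal E(w)-C\sqrt{\mathcal E(w)+\mathcal D(z)}\,\sqrt{\mathcal D(z)}\ge-K\mathcal D(z).$$
Both $\mathcal E(w)$ and $\mathcal D(z)$ are at most $4\|z\|^2$, so $\|\Phi'\|\le K$ after enlarging $K$. ∎

We can now prove the main theorem.

**Theorem 5.6.** *For each $\varepsilon\in(0,\frac12)$ there is $c>0$ with the following property. Let $\kappa\ge\kappa_0$, $0\le\delta\le L$ and $r\ge0$. Every deterministic method that queries values of the field and succeeds on all of $\mathcal V(\mu,L,\delta,r)$ needs at least*
$$c\sqrt\kappa\,\min\{2^{cr},\ (1+\delta/\mu)^{1/2-\varepsilon}\}$$
*queries. The bound also holds on the subclass of fields that are the sum of a monotone $\delta$-Lipschitz field and the gradient of a $\mu$-strongly convex $L$-smooth function.*

*Proof.* Put $\mu_0=10K/\kappa$, $c_1=1/(36000K)$ and $\Gamma=c_1\delta/(4\mu)$.

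If $\Gamma<BM$ or $r<40qB$, the minimum in the statement is bounded in terms of $\varepsilon$. The claim then follows from Theorem 5.4 with $r=0$, whose hard field is a gradient.

Otherwise (4) gives $h\ge1$. Let $m=\lceil\sqrt{L/\delta}\,\rceil$, and let $k$ be the largest power of two with $\tau(km)^2\le c_1\kappa$. Since $m^2\le4L/\delta$, condition (4) gives $k\ge B^h\ge8$. By (5), it is enough to show that $N\le km/16$ queries do not suffice.

*The field.* Let $n=(k-1)m+1$, and mark the indices $i_t=(t-1)m+1$ for $1\le t\le k$. Put $\omega_i=\sqrt m$ at marked indices and $\omega_i=1$ elsewhere. Then $km\le\|\omega\|^2\le2km$.

For $x\in\mathbb R^n$ write $y_i=x_i/\omega_i$ and $Ex=(y_{i_1},\dots,y_{i_k})$, so that $\|E\|^2=1/m$. Define
$$\Psi(x)=\frac K2\sum_{i<n}(y_{i+1}-y_i)^2,\qquad G(x)=\nabla\Psi(x)+\frac1mE^\top\Phi(Ex).$$
By Cauchy–Schwarz, $2\Psi(x)\ge\frac Km\mathcal D(Ex)$. So Lemma 5.5 shows that $G$ is monotone and $\|G'\|\le5K$. Its curl has norm at most $K/m^2$ and rank at most $r$. Hence
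$$(\mu/\mu_0)(G+\mu_0I)\in\mathcal V(\mu,L,\delta,r).$$

Moving the gradient of $\frac K{2m}\mathcal D(Ex)$ from the first term of $G$ to the second splits $G$ into the gradient of a convex function and a monotone $5K/m^2$-Lipschitz field. After scaling, this is the decomposition in the statement.

By Lemma 5.5(3), $G$ has the chain property
$$x_i=0\ \text{ for all }i\ge t\quad\Longrightarrow\quad G_i(x)=0\ \text{ for all }i>t. \tag{6}$$

*The solution.* We have $\langle G(x),\omega\rangle=1/m$, and $G$ is invariant under shifts along $\omega$. Let $x^*$ be the zero of $G+\mu_0I$, and put
$$\bar x=-\frac{\omega}{m\mu_0\|\omega\|^2},\qquad v=x^*-\bar x.$$
Then $v\perp\omega$, and $\mu_0\|v\|^2=-\langle G(v),v\rangle$.

Consider the coordinates $y$ of $v$. Let $s$ be their largest oscillation on a segment $[i_t,i_{t+1}]$, so that $2\Psi(v)\ge Ks^2/m$. Since $v\perp\omega$, some $y_i$ is nonnegative. Hence $\max_t(Ev)_t\ge-s$. Lemma 5.5(4) now gives
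$$m\langle G(v),v\rangle\ge Ks^2-2s-17\tau k\ge-18\tau k.$$
Therefore
$$\frac{\|v\|^2}{\|\bar x\|^2}\le18\,\mu_0\tau km\|\omega\|^2\le36\,\mu_0\tau(km)^2\le\frac1{100}.$$

*The queries.* Take $x_0=0$. In dimension $n+N+1$, consider the field $UG(U^\top x)+\mu_0x$, where $U$ has orthonormal columns $o_1,\dots,o_n$. After scaling it belongs to the same class, and its zero is $Ux^*$.

Regard the output as $x^{N+1}$. For $t\le N+1$, choose $o_t$ after seeing $x^t$, orthogonal to $x^1,\dots,x^t$ and to the earlier columns. Choose the remaining columns orthogonal to all of these vectors. By (6), the answer to query $t$ depends only on $o_1,\dots,o_t$, so this choice is consistent.

The output is orthogonal to $o_i$ for all $i>N$. Moreover,
$$\sum_{i\le N}\omega_i^2\le2N+m\le km/4\le\|\omega\|^2/4.$$
So $\|\hat x-U\bar x\|\ge0.86\|\bar x\|$, and $\|\hat x-Ux^*\|\ge0.76\|\bar x\|>\frac12\|x^*\|$. The method does not succeed. ∎

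### 5.5. Summary

For $\alpha>0$ let $\|A\|_\alpha=(\sum_j\sigma_j(A)^\alpha)^{1/\alpha}$, and let $\|A\|_\infty$ be the operator norm.

**Corollary 5.7.** *Let $\kappa\ge\kappa_0$, $0\le\delta\le L$, $\alpha\in(0,\infty]$ and $\varepsilon\in(0,\frac12)$. Consider the fields, in all dimensions, that satisfy Assumption 1 and have $\|A(x)\|_\alpha\le\delta$ for all $x$. The least number $N$ of evaluations with which a deterministic method succeeds on all of them satisfies*
$$c_{\alpha,\varepsilon}\sqrt\kappa\,(1+\delta/\mu)^{1/2-\varepsilon}\le N\le C\sqrt\kappa\,(1+\delta/\mu)^{1/2}\ln(2\kappa).$$
*The same holds if the curl is also required to have rank at most $C_\varepsilon\ln(2+\delta/\mu)$, for a suitable constant $C_\varepsilon$.*

*Proof.* The upper bound is Theorem 3.3, since $\|A\|\le\|A\|_\alpha$.

For the lower bound, use Theorem 5.6 with $\varepsilon/2$ in place of $\varepsilon$, and let $c$ be its constant. Take $r=\lceil c^{-1}\log_2(2+\delta/\mu)\rceil$, and replace $\delta$ by $\delta r^{-1/\alpha}$. The hard fields then have $\|A(x)\|_\alpha\le\delta$. The loss is a power of $\ln(2+\delta/\mu)$, and it is absorbed by the remaining $\varepsilon/2$ in the exponent. ∎

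## 6. Conclusion

In unrestricted dimension, a defect of size $\delta$ in the Hessian condition slows deterministic methods by the factor $\sqrt{1+\delta/\mu}$, up to the losses in Corollary 5.7. Confining the defect to logarithmically many directions at each point does not help. For $\delta=L$, a curl of rank $O_\varepsilon(\ln\kappa)$ allows affine equations to be solved with $O_\varepsilon(\sqrt\kappa\ln^2\kappa)$ queries. Nonlinear equations with the same pointwise bounds need $\Omega_\varepsilon(\kappa^{1-\varepsilon})$ queries, even with randomization and Jacobians.

Two questions remain open. We have no upper bound that exploits a rank $r=o(\ln\kappa)$ for nonlinear fields, so we do not know whether a curl of rank two permits acceleration. Also, the lower bound for $\delta$ much smaller than $L$ is proved only for deterministic methods that query values of the field.

## References

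W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel. Accelerating smooth games by manipulating spectral shapes. In *AISTATS*, 2020.

B. Beckermann and L. Reichel. The Arnoldi process and GMRES for nearly symmetric matrices. *SIAM Journal on Matrix Analysis and Applications*, 30, 2008.

A. Beliakov. *Polynomial lookahead. Reformulation of convex optimization problems in terms of hessian*. Bachelor's thesis, Saint-Petersburg State University, 2022.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. *Journal of Machine Learning Research*, 21, 2020.

C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31, 2015.

P. Hartman and G. Stampacchia. On some non-linear elliptic differential-functional equations. *Acta Mathematica*, 115, 1966.

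G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, 12, 1976.

J. Lee, E. K. Ryu, and C. Yun. Nesterov acceleration with operator decomposition. arXiv:2604.11105, 2026.

T. Lin, C. Jin, and M. I. Jordan. Near-optimal algorithms for minimax optimization. In *COLT*, 2020.

I. Moret. A note on the superlinear convergence of GMRES. *SIAM Journal on Numerical Analysis*, 34, 1997.

A. Nemirovski and D. Yudin. *Problem complexity and method efficiency in optimization*. Wiley, 1983.

Y. Nesterov. *Lectures on convex optimization*. Springer, 2018.

R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*, 14, 1976.

Y. Saad and M. H. Schultz. GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems. *SIAM Journal on Scientific and Statistical Computing*, 7, 1986.

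Y. Wang and J. Li. Improved algorithms for convex-concave minimax optimization. In *NeurIPS*, 2020.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *NeurIPS*, 2016.

J. Zhang, M. Hong, and S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. *Mathematical Programming*, 194, 2022.
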